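\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Comparison Principles and the Critical Growth $|z|^{2\alpha}$ for Scalar Fractional Backward Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the critical growth for real-valued backward stochastic differential equations of Caputo order $\alpha\in(\frac12,1)$. The generator $\kappa$ depends on the state $x$ and on its volatility $z$, defined as the diagonal of the Volterra martingale integrand. If $\kappa$ is continuous and $|\kappa|\le L(1+|x|+|z|^{2\alpha})$, then every bounded terminal value admits a bounded solution, with $z\in L^r$ for all $r<2$. No smallness condition is needed. If $\kappa$ is also Lipschitz in $x$ and convex or concave in $z$, the bounded solution is unique and a comparison principle holds. The growth condition is optimal: for a continuous convex generator $g(z)$, the equation is solvable for all bounded terminal values if and only if $g(z)\le C(1+|z|^{2\alpha})$. In particular, the quadratic equation is ill posed for every order in this range. These are the fractional counterparts of the theorems of Kobylanski and of Delbaen, Hu and Bao. For costs that increase with the state, we deduce a maximum principle that is both necessary and sufficient.
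\end{abstract}

\noindent\textbf{Mathematics Subject Classification (MSC 2020):} 60H10, 60H20, 26A33, 93E20.

\section{Introduction}

The use of scalar backward stochastic differential equations (BSDEs) in control and finance rests on a few theorems. Pardoux and Peng \cite{PP} solved the Lipschitz case. The comparison theorem turns optimal control into pointwise optimization of the generator \cite{EPQ}. Kobylanski \cite{Ko} showed that quadratic growth in $z$ is admissible for bounded terminal values, and Briand and Hu \cite{BH} treated convex generators with unbounded data. Finally, Delbaen, Hu and Bao \cite{DHB} proved that convex superquadratic generators are not admissible. Thus the critical growth for BSDEs is $|z|^2$.

Fractional versions of these equations have been proposed as models with memory; see Ahmadova and Mahmudov \cite{AhM} and Wang and Zheng \cite{WZ}. Asadzade and Mahmudov \cite{AM} set out to develop their optimal control. With the kernel $k(t)=t^{\alpha-1}/\Gamma(\alpha)$, the scalar form of their state equation is
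\[
x_t=\xi+\int_t^b k(s-t)\kappa(s,x_s,z_s)\,ds+\int_t^b k(s-t)z_s\,dB_s .
\]
Read literally, this equation is overdetermined. For $\kappa=0$, adaptedness forces $-k(s-t)z_s$ to equal the martingale integrand of $\xi$ for every $t<s$. Hence $z=0$ and $\xi$ is constant. We therefore keep the drift term, with its one-parameter process $z$, and let the martingale term be the one that adaptedness dictates:
\begin{equation}\label{eq:main}
x_t=\xi+\int_t^b k(s-t)\kappa(s,x_s,z_s)\,ds-\int_t^b\ip{Z(t,s)}{dB_s},\qquad z_s=Z(s,s).
\end{equation}
For $\alpha=1$ this is the usual BSDE. In the Markovian case it corresponds formally to the equation $(-\partial_t-\frac12\Delta)^\alpha v=\kappa(t,v,\nabla v)$, whose operator is studied in \cite{ST}. Scaling then suggests the exponent $2\alpha$.

Equation \eqref{eq:main} is a backward stochastic Volterra integral equation in the sense of Yong \cite{Yo}, but it lies outside the existing theory. Generators depending on $Z(s,s)$ were treated by Hern\'andez and Possama\"{\i} \cite{HP}, Hamaguchi \cite{Ha}, and Lei and Pun \cite{LP}, under regularity conditions in the first time variable that exclude $k$. Singular kernels are allowed in \cite{WZ}, for Lipschitz generators that do not involve the diagonal. The quadratic results \cite{WSY,He} concern regular kernels. Comparison is known to fail for general Volterra equations \cite{WY}.

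For \eqref{eq:main} with real-valued state and $\alpha\in(\frac12,1)$, we prove the following.
\begin{itemize}
\item Comparison holds for all Lipschitz generators, without monotonicity in $x$ (Theorem \ref{thm:lipcomp}).
\item If $\kappa$ is continuous and $|\kappa|\le L(1+|x|+|z|^{2\alpha})$, a bounded solution exists for every bounded $\xi$ (Theorem \ref{thm:exist}). Uniqueness and comparison hold if $\kappa$ is also Lipschitz in $x$ and convex or concave in $z$ (Theorem \ref{thm:comp}).
\item For a continuous convex generator $g(z)$, solvability for all bounded $\xi$ is equivalent to $g(z)\le C(1+|z|^{2\alpha})$ (Theorem \ref{thm:sharp}).
\end{itemize}
The precise notion of solution is Definition \ref{def:sol}. The equation holds for almost every time, and the terminal value is attained in the mean. At the critical growth we obtain $z\in L^r$ for all $r<2$, and for any smaller power we obtain $z\in L^2$.

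The classical proofs use It\^o's formula and an exponential change of variable. Here $x$ need not be a semimartingale, so these tools are unavailable. Their place is taken by a scale-invariant interpolation inequality for the volatility (Theorem \ref{thm:GN}), which is the main new estimate. It controls solutions of small amplitude. To reach large data we pass through a chain of equations whose solutions are uniformly close. This device goes back to Amann and Crandall \cite{AC} for elliptic equations, and Tevzadze \cite{Te} used a related splitting for quadratic BSDEs. We also use inf-convolutions as in \cite{LS} and the convexity argument of \cite{BH}.

The comparison theorem comes from the Riemann--Liouville adjoint equation of \cite{AM}, whose solutions turn out to be nonnegative. With constant coefficients, its fundamental solution is a partition function of the continuum pinning model, and Caravenna, Sun and Zygouras \cite{CSZ} proved that it is positive. Related invariance results appear in \cite{ALP}. We give a direct proof for random coefficients, using a classical property of log-convex kernels \cite[Chapter 5]{GLS}.

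Section 2 fixes the notation and the notion of solution. Section 3 proves comparison for Lipschitz generators. Section 4 contains the results on critical growth, and Section 5 applies them to optimal control.

\section{Preliminaries}

Throughout, $\alpha\in(\frac12,1)$ and $b>0$ are fixed, so that $k\in L^2(0,b)$. Let $E\neq\{0\}$ be a separable real Hilbert space, for instance $\R^d$. Let $B$ be a cylindrical Wiener process on $E$ and $\{\mathcal F_t\}$ its augmented filtration. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$.

The space $L^\rho$ consists of the progressively measurable processes, with values in $\R$ or $E$, that are $\rho$-integrable for the measure $\mathfrak m=dt\otimes d\mathbb P$ on $[0,b]\times\Omega$. Its norm is $\|\cdot\|_\rho$, and $\|\cdot\|_{\rho,\delta}$ is the same norm over $[b-\delta,b]\times\Omega$. We put $L^{1+}=\bigcup_{\rho>1}L^\rho$. Relations between processes hold $\mathfrak m$-a.e.

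The Mittag-Leffler function is $\mathcal E_\alpha(y)=\sum_{n\ge0}y^n/\Gamma(1+\alpha n)$. As $y$ increases from $0$ to $\infty$, $\mathcal E_\alpha(-y)$ decreases from $1$ to $0$ \cite{Po}.

For a deterministic kernel $w\in L^2(0,b)$, set
\[
(I_wv)_t=\int_0^tw(t-s)v_s\,ds,\quad
(S_w\sigma)_t=\int_0^tw(t-s)\ip{\sigma_s}{dB_s},\quad
(P_wf)_t=\E_t\int_t^bw(s-t)f_s\,ds .
\]
The operator $P_w$ is the adjoint of $I_w$. By Young's inequality, both have norm at most $\|w\|_{L^1}$ on $L^\rho$ for $1\le\rho\le\infty$. For $2\le m<\infty$, the Burkholder--Davis--Gundy and Young inequalities give
\[
\|S_w\sigma\|_m^m\le C_m\,\E\int_0^b\big(w^2*|\sigma|^2\big)_t^{m/2}\,dt\le C_m\|w\|_{L^2}^m\|\sigma\|_m^m .
\]
Let $R_w$ be the adjoint of $S_w$. It maps real processes to $E$-valued ones, and
\begin{equation}\label{eq:R}
\|R_wf\|_\rho\le C_\rho\|w\|_{L^2}\|f\|_\rho\qquad(1<\rho\le2).
\end{equation}
Fubini's theorem and its stochastic version give $I_{w*w'}=I_wI_{w'}$ and $S_{w*w'}=I_{w'}S_w$. Taking adjoints,
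\begin{equation}\label{eq:compose}
P_{w*w'}=P_wP_{w'},\qquad R_{w*w'}=R_wP_{w'} .
\end{equation}

Since $I_w$ and $S_w$ are causal, the restrictions of $P_wf$ and $R_wf$ to $[b-\delta,b]$ depend only on the restriction of $f$. Hence the bounds for $P_w$ and $R_w$ also hold for the norms $\|\cdot\|_{\rho,\delta}$, with the same constants. We omit the subscript when $w=k$.

If $f\in L^2$ and $f_\tau=\E f_\tau+\int_0^\tau\ip{\Phi(\tau,s)}{dB_s}$, the It\^o isometry shows that
\begin{equation}\label{eq:Rformula}
(Rf)_s=\int_s^bk(\tau-s)\Phi(\tau,s)\,d\tau .
\end{equation}
In particular, $Rf=0$ for deterministic $f$.

\begin{definition}
Let $\xi=\E\xi+\int_0^b\ip{\zeta_s}{dB_s}\in L^2(\Omega,\mathcal F_b)$ and $f\in L^{1+}$. The pair \emph{generated by} $(\xi,f)$ is
\[
x_t=\E_t\xi+(Pf)_t,\qquad z_t=\zeta_t+(Rf)_t .
\]
\end{definition}

For $f\in L^2$, martingale representation gives
\[
x_t=\xi+\int_t^bk(s-t)f_s\,ds-\int_t^b\ip{Z(t,s)}{dB_s},\qquad
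Z(t,s)=\zeta_s+\int_s^bk(\tau-t)\Phi(\tau,s)\,d\tau .
\]
The map $t\mapsto Z(t,s)$ is continuous on $[0,s]$, and $Z(s,s)=z_s$ by \eqref{eq:Rformula}. So the definition agrees with \eqref{eq:main}, and extends it by continuity to $f\in L^{1+}$.

A \emph{generator} is a map $\kappa:[0,b]\times\Omega\times\R\times E\to\R$ that is progressively measurable in $(t,\omega)$ and continuous in $(x,z)$. It is \emph{Lipschitz} if it is Lipschitz in $(x,z)$ uniformly in $(t,\omega)$, and $\kappa(\cdot,0,0)\in L^2$.

\begin{definition}\label{def:sol}
A \emph{solution} for $(\xi,\kappa)$ is a pair $(x,z)$ such that $\kappa(\cdot,x,z)\in L^{1+}$, the pair is generated by $(\xi,\kappa(\cdot,x,z))$, and
\begin{equation}\label{eq:terminal}
\lim_{\delta\downarrow0}\frac1\delta\,\E\int_{b-\delta}^b|x_t-\xi|\,dt=0 .
\end{equation}
A \emph{subsolution} is a pair generated by some $(\xi',f)$ with $\xi'\le\xi$ and $f\le\kappa(\cdot,x,z)$. A \emph{supersolution} satisfies the reverse inequalities. Such a pair is \emph{bounded} if $x$ and the terminal value generating it are essentially bounded.
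\end{definition}

If $f\in L^2$, then $x_t$ is defined for every $t$, the map $t\mapsto\E x_t$ is continuous, and \eqref{eq:terminal} holds automatically.

\begin{lemma}\label{lem:lip}
If $\kappa$ is Lipschitz and $\xi\in L^2(\Omega,\mathcal F_b)$, there is a solution with $x,z\in L^2$.
\end{lemma}

\begin{proof}
Let $k_\beta(t)=e^{-\beta t}k(t)$. Then $e^{\beta t}Pf=P_{k_\beta}(e^{\beta\cdot}f)$, and likewise for $R$. Both $\|k_\beta\|_{L^1}$ and $\|k_\beta\|_{L^2}$ tend to zero as $\beta\to\infty$. So for large $\beta$ the map $f\mapsto\kappa(\cdot,\E_\cdot\xi+Pf,\zeta+Rf)$ is a contraction for the norm $\|e^{\beta\cdot}f\|_2$.
\end{proof}

\section{Comparison principle}

Let $a$ and $\theta$ be bounded progressively measurable processes with values in $\R$ and $E$. We consider the adjoint equation
\begin{equation}\label{eq:adj}
\psi=I(v+a\psi)+S(\theta\psi),
\end{equation}
which is the mild form of ${}^{RL}_{\ \ 0}D_t^\alpha\psi=v+a\psi+\psi\ip{\theta}{\dot B}$.

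\begin{lemma}\label{lem:pos}
Let $2\le m<\infty$ and $v\in L^m$. Then \eqref{eq:adj} has a unique solution in $L^m$, and $\|\psi\|_m\le C\|v\|_m$, where $C$ depends only on $\alpha,b,m$ and bounds for $|a|$ and $|\theta|$. If $v\ge0$, then $\psi\ge0$.
\end{lemma}

\begin{proof}
The first assertion follows by contraction in the norm $\|e^{-\beta\cdot}\psi\|_m$.

For positivity, replace $k$ by $w=k(\cdot+\varepsilon)$. As $\varepsilon\to0$, the operators $I_w$ and $S_w$ converge in norm to $I$ and $S$, so the solutions converge in $L^m$. It is therefore enough to treat the kernel $w$, which is smooth, positive and log-convex on $[0,b]$.

Put $c=-w'(0)/w(0)$, and let $\mu\in C[0,b]$ solve the Volterra equation
\[
w(0)\mu+w'*\mu=w''+cw'.
\]
Integration gives $w*\mu=w'+cw$. Multiplying this identity by $w'(t)/w(t)$ and subtracting it from the previous one, we find
\[
w(0)\mu(t)=\Big(w''-\frac{(w')^2}{w}\Big)(t)+\int_0^t\Big(\frac{w'(t)}{w(t)}-\frac{w'(t-s)}{w(t-s)}\Big)w(t-s)\mu(s)\,ds .
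\]
By log-convexity, the free term and the kernel are nonnegative. The Neumann series shows that $\mu\ge0$.

Now $\psi_t=\int_0^tw(t-s)\,dN_s$, where $dN=(v+a\psi)\,dt+\psi\ip{\theta}{dB}$. By the stochastic Fubini theorem,
\[
d\psi_t=w(0)\,dN_t+\Big(\int_0^tw'(t-s)\,dN_s\Big)dt=w(0)\,dN_t+\big((\mu*\psi)_t-c\psi_t\big)dt .
\]
Let $D>0$ be the stochastic exponential of $\int(w(0)a-c)\,dt+w(0)\int\ip{\theta}{dB}$. Variation of constants yields
\[
\psi_t=D_t\int_0^tD_s^{-1}\big(w(0)v_s+(\mu*\psi)_s\big)\,ds .
\]
For almost every $\omega$, this is a linear Volterra equation with a nonnegative free term and a bounded nonnegative kernel. Hence $\psi\ge0$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $(x,z)$ be generated by $(\xi,f)$ with $\xi\le0$. Let $0<\delta\le b$, $\rho>1$ and $0\le\varphi\in L^\rho$. Suppose that
\[
f\le ax+\ip{\theta}{z}+\varphi\quad\text{on }[b-\delta,b]\times\Omega,
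\]
with $a$ and $\theta$ bounded. Then $\|x^+\|_{1,\delta}\le C\|\varphi\|_\rho$. The constant depends only on $\alpha,b,\rho$ and upper bounds for $a^+$ and $|\theta|$. It does not depend on $a^-$.
\end{lemma}

\begin{proof}
Put $\ell(t)=(b-t)^{-\alpha}/\Gamma(1-\alpha)$, so that $\int_t^bk(s-t)\ell(s)\,ds=1$ for $t<b$. Then $P(\ell\,\E_\cdot\xi)=\E_\cdot\xi$. Testing against $S\sigma$ for bounded $\sigma$ gives $R(\ell\,\E_\cdot\xi)=\zeta$. Thus $x=PF$ and $z=RF$, where $F=f+\ell\,\E_\cdot\xi$ belongs to $L^{1+}$ and $F\le f$.

Let $v$ be the indicator of $\{x>0,\ t\ge b-\delta\}$, and let $\psi$ solve \eqref{eq:adj}. Then $\psi\ge0$, $\psi$ belongs to every $L^m$ with $m<\infty$, and $\psi$ vanishes before time $b-\delta$. Multiplying \eqref{eq:adj} by $F$ and integrating, we get
\[
\|x^+\|_{1,\delta}=\E\int_0^bxv\,dt=\E\int_0^b\psi\,\big(F-ax-\ip{\theta}{z}\big)\,dt\le\E\int_0^b\psi\varphi\,dt .
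\]
Let $\bar\psi$ solve \eqref{eq:adj} with $a^+$ in place of $a$. The difference $\bar\psi-\psi$ solves the same equation as $\bar\psi$, with the source $a^-\psi\ge0$. So $\psi\le\bar\psi$, and H\"older's inequality and Lemma \ref{lem:pos} finish the proof.
\end{proof}

\begin{theorem}\label{thm:lipcomp}
Let $\kappa$ be Lipschitz. If $(x^1,z^1)$ is a subsolution and $(x^2,z^2)$ is a supersolution for $(\xi,\kappa)$, then $x^1\le x^2$. In particular, the solution of Lemma \ref{lem:lip} is unique.
\end{theorem}

\begin{proof}
Write $\kappa(\cdot,x^1,z^1)-\kappa(\cdot,x^2,z^2)=a(x^1-x^2)+\ip{\theta}{z^1-z^2}$, where $a$ and $\theta$ are bounded difference quotients. Apply Lemma \ref{lem:lin} to the difference of the pairs, with $\varphi=0$. For uniqueness, note that $Pf=0$ implies $Rf=0$, by Theorem \ref{thm:GN}(i) below, whose proof is independent of this section.
\end{proof}

\section{Generators of critical growth}

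The following growth condition is imposed in Sections 4.2 and 4.3.

\begin{assumption}\label{as:growth}
There is a constant $L>0$ such that $|\kappa(t,x,z)|\le L(1+|x|+|z|^{2\alpha})$ for all $(t,\omega,x,z)$.
\end{assumption}

\subsection{An Interpolation Inequality}

\begin{theorem}\label{thm:GN}
Let $1<\rho\le2$, $f\in L^\rho$ and $0<\delta\le b$. Take all norms over $[b-\delta,b]\times\Omega$. There is a constant $C$, depending only on $\alpha$ and $\rho$, with the following properties.
\begin{enumerate}
\item[(i)] For every $\lambda>0$, \ $\|Rf\|_\rho\le C\big(\lambda^{1/2}\|Pf\|_\rho+\lambda^{1/2-\alpha}\|f\|_\rho\big)$.
\item[(ii)] If $\rho<1/\alpha$ and $r=2\alpha\rho$, then
\begin{equation}\label{eq:GN}
\|Rf\|_r\le C\,\|Pf\|_\infty^{1-\frac1{2\alpha}}\,\|f\|_\rho^{\frac1{2\alpha}} .
\end{equation}
\item[(iii)] If $\rho>1/\alpha$ and $Pf$ is bounded, then $\|Rf\|_2<\infty$.
\end{enumerate}
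\end{theorem}

\begin{proof}
Put $e_\lambda(t)=\lambda e^{-\lambda t}$ and $w_\lambda=k-e_\lambda*k$. Then $w_\lambda(t)=\lambda^{1-\alpha}w_1(\lambda t)$ and
\[
w_1(t)=e^{-t}k(t)+\int_0^te^{-s}\big(k(t)-k(t-s)\big)\,ds .
\]
Splitting the integral at $s=t/2$ shows that $|w_1(t)|\le C\min(t^{\alpha-1},t^{\alpha-2})$. Consequently, on the half-line,
\begin{equation}\label{eq:kernels}
\|w_\lambda\|_{L^1}\le C\lambda^{-\alpha},\qquad\|w_\lambda\|_{L^2}\le C\lambda^{1/2-\alpha},\qquad\|e_\lambda\|_{L^2}\le\lambda^{1/2}.
\end{equation}
Set $y=Pf$, $z_\lambda=R_{e_\lambda}y$ and $d_\lambda=y-P_{e_\lambda}y$. By \eqref{eq:compose},
\begin{equation}\label{eq:split}
Rf=z_\lambda+R_{w_\lambda}f,\qquad d_\lambda=P_{w_\lambda}f .
\end{equation}
Part (i) follows from \eqref{eq:R}, \eqref{eq:kernels} and \eqref{eq:split}.

For (ii) and (iii), homogeneity allows us to assume $\|y\|_\infty\le1$. Then $|d_\lambda|\le2$. Laplace transforms show that $e_{2\lambda}-e_\lambda=\frac12(e_{2\lambda}-e_{2\lambda}*e_\lambda)$. Hence $z_{2\lambda}-z_\lambda=\frac12R_{e_{2\lambda}}d_\lambda$, and
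\begin{equation}\label{eq:dyadic}
\|z_{2\lambda}-z_\lambda\|_2\le C\lambda^{1/2}\|d_\lambda\|_2 .
\end{equation}
From now on $\lambda$ and $\lambda'$ range over $2^{\mathbb Z}$.

To prove (iii), note that $\|d_\lambda\|_2^2\le C\|d_\lambda\|_\rho^\rho\le C\lambda^{-\alpha\rho}\|f\|_\rho^\rho$. Since $\alpha\rho>1$, \eqref{eq:dyadic} shows that $z_\lambda$ converges in $L^2$ as $\lambda\to\infty$. The limit is $Rf$, because $R_{w_\lambda}f\to0$ in $L^\rho$.

To prove (ii), put $\rho_0=(1+\rho)/2$, so that $1<\rho_0<\rho<2$. For each $\lambda$, split $f=f'+f''$ with $f'=f1_{\{|f|\le\lambda^\alpha\}}$, and set
\[
N_\lambda=\lambda^{-2\alpha}\|f'\|_2^2+\lambda^{-\alpha\rho_0}\|f''\|_{\rho_0}^{\rho_0}.
\]
Since $r/2=\alpha\rho$, summing geometric series at each point gives
\begin{equation}\label{eq:N}
\sum_\lambda\lambda^{r/2}N_\lambda
=\int\Big(|f|^2\sum_{\lambda^\alpha\ge|f|}\lambda^{\alpha(\rho-2)}+|f|^{\rho_0}\sum_{\lambda^\alpha<|f|}\lambda^{\alpha(\rho-\rho_0)}\Big)d\mathfrak m\le C\|f\|_\rho^\rho .
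\end{equation}

We first estimate $z_\lambda$. Since $|d_\lambda|\le2$,
\[
d_\lambda^2\le C\min\big(|P_{w_\lambda}f'|,2\big)^2+C\min\big(|P_{w_\lambda}f''|,2\big)^2\le C|P_{w_\lambda}f'|^2+C|P_{w_\lambda}f''|^{\rho_0}.
\]
Thus $\|d_\lambda\|_2^2\le CN_\lambda$. Also $\|z_\lambda\|_2\le C\lambda^{1/2}\|y\|_2\to0$ as $\lambda\to0$. So \eqref{eq:dyadic} gives
\[
\lambda^{\frac r4-\frac12}\|z_\lambda\|_2\le C\sum_{\lambda'<\lambda}\Big(\frac{\lambda'}{\lambda}\Big)^{\frac12-\frac r4}\,(\lambda')^{\frac r4}N_{\lambda'}^{1/2}.
\]
Because $r<2$, Young's inequality for sequences and \eqref{eq:N} yield
\begin{equation}\label{eq:low}
\sum_\lambda\lambda^{r/2-1}\|z_\lambda\|_2^2\le C\|f\|_\rho^\rho .
\end{equation}

Finally, write $Rf=z_\lambda+R_{w_\lambda}f'+R_{w_\lambda}f''$. Apply Chebyshev's inequality to the three terms with exponents $2$, $2$ and $\rho_0$. By \eqref{eq:R} and \eqref{eq:kernels},
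\[
\mathfrak m\big(|Rf|>3\lambda^{1/2}\big)\le\lambda^{-1}\|z_\lambda\|_2^2+CN_\lambda .
\]
Multiplying by $\lambda^{r/2}$ and summing, we obtain $\|Rf\|_r^r\le C\|f\|_\rho^\rho$ from \eqref{eq:N} and \eqref{eq:low}. This is \eqref{eq:GN}.
\end{proof}

If $|f|\le\gamma|z|^{2\alpha}$, the right-hand side of \eqref{eq:GN} is linear in $\|z\|_r$, with a coefficient that is small when $Pf$ is uniformly small. The next lemma applies this observation to successive differences.

\begin{lemma}\label{lem:chain}
Let $2\alpha<r<2$, $\rho=r/(2\alpha)$ and $\gamma>0$. There is $\eta=\eta(\alpha,r,\gamma)>0$ with the following property. Let $(x^j,z^j)$ be generated by $(\xi^j,f^j)$ for $0\le j\le J$, with $\xi^0=0$, $f^0=0$ and $z^j\in L^2$. Suppose that, for some $0\le\varphi\in L^\rho$ and all $j\ge1$,
\[
|f^j|\le\gamma|z^j|^{2\alpha}+\varphi,\qquad\|x^j-x^{j-1}\|_\infty+\|\xi^j-\xi^{j-1}\|_\infty\le\eta .
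\]
Then, for $0<\delta\le b$,
\[
\|z^J\|_{r,\delta}\le3^J\Big(\max_j\|\zeta^j-\zeta^{j-1}\|_{r,\delta}+\|\varphi\|_{\rho,\delta}^{1/(2\alpha)}\Big).
\]
\end{lemma}

\begin{proof}
We drop $\delta$ from the notation. We have $\|P(f^j-f^{j-1})\|_\infty\le\eta$ and
\[
\|f^j-f^{j-1}\|_\rho\le\gamma\|z^j\|_r^{2\alpha}+\gamma\|z^{j-1}\|_r^{2\alpha}+2\|\varphi\|_\rho .
\]
For $\eta$ small enough, \eqref{eq:GN} therefore gives
\[
\|z^j-z^{j-1}\|_r\le\|\zeta^j-\zeta^{j-1}\|_r+\tfrac12\big(\|z^j\|_r+\|z^{j-1}\|_r+\|\varphi\|_\rho^{1/(2\alpha)}\big).
\]
All terms are finite, so $\|z^j\|_r\le3\|z^{j-1}\|_r+2\|\zeta^j-\zeta^{j-1}\|_r+\|\varphi\|_\rho^{1/(2\alpha)}$. Iterate, starting from $z^0=0$.
\end{proof}

\subsection{Existence}

In this subsection $\xi$ is bounded. We put
\[
M=(1+\|\xi\|_\infty)\,\mathcal E_\alpha(Lb^\alpha),\qquad\varpi(\delta)=\|\zeta\|_{2,\delta}+\delta^{1/2},
\]
and note that $\varpi(\delta)\to0$ as $\delta\to0$.

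\begin{lemma}\label{lem:apriori}
Let $\kappa$ be Lipschitz and satisfy Assumption \ref{as:growth}. Then the solution satisfies
\begin{equation}\label{eq:apriori}
\|x\|_\infty\le M,\qquad\|z\|_{r,\delta}\le C_r\,\delta^{\frac1r-\frac12}\,\varpi(\delta)\qquad(2\alpha<r<2,\ 0<\delta\le b).
\end{equation}
The constant $C_r$ depends only on $\alpha,b,r,L$ and $\|\xi\|_\infty$, and not on the Lipschitz constant.
\end{lemma}

\begin{proof}
The function $y(t)=(1+\|\xi\|_\infty)\mathcal E_\alpha(L(b-t)^\alpha)-1$ satisfies $y=\|\xi\|_\infty+P(L+Ly)$. So $(y,0)$ is a supersolution and $(-y,0)$ is a subsolution. Theorem \ref{thm:lipcomp} gives $|x|\le M$.

Put $K=L(1+M)$. For $s\in[0,1]$, let $(x^s,z^s)$ be the solution with terminal value $s\xi$ and generator
\[
G_s(t,z')=\kappa(t,x_t,z')-(1-s)\kappa(t,x_t,0).
\]
Here the process $x$ is frozen, so $G_s$ does not depend on the state variable. By uniqueness, $(x^0,z^0)=(0,0)$ and $(x^1,z^1)=(x,z)$.

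We have $|G_s-G_{s'}|\le K|s-s'|$. Adding the deterministic function $|s-s'|(\|\xi\|_\infty+KP1)$ to $x^{s'}$ therefore produces a supersolution for the parameter $s$. By symmetry and Theorem \ref{thm:lipcomp},
\[
\|x^s-x^{s'}\|_\infty\le|s-s'|\big(\|\xi\|_\infty+Kb^\alpha/\Gamma(1+\alpha)\big).
\]
Moreover, $|G_s(t,z')|\le L|z'|^{2\alpha}+2K$. Thus Lemma \ref{lem:chain} applies to the parameters $s=j/J$ with $\varphi=2K$, for some $J$ depending only on the quantities listed in the statement. It gives $\|z\|_{r,\delta}\le C(\|\zeta\|_{r,\delta}+\delta^{1/r})$. H\"older's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $\kappa_n$ and $\kappa$ satisfy Assumption \ref{as:growth} with the same $L$. Suppose that $\kappa_n(t,x_n,z_n)\to\kappa(t,x,z)$ whenever $(x_n,z_n)\to(x,z)$ in $\R\times E$. Let $(x^n,z^n)$ be solutions for $(\xi,\kappa_n)$ that satisfy \eqref{eq:apriori} with common constants, and let $x^n$ be monotone in $n$. Then $(x^n,z^n)$ converges in measure to a bounded solution for $(\xi,\kappa)$, which satisfies \eqref{eq:apriori}.
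\end{lemma}

\begin{proof}
Fix $r\in(2\alpha,2)$ and put $\rho=r/(2\alpha)$. The processes $f^n=\kappa_n(\cdot,x^n,z^n)$ are bounded in $L^\rho$, and $x^n$ converges in $L^\rho$ to some $x$. By Theorem \ref{thm:GN}(i), for every $\lambda>0$,
\[
\|z^n-z^m\|_\rho\le C\lambda^{1/2}\|x^n-x^m\|_\rho+C\lambda^{1/2-\alpha}.
\]
Since $\alpha>\frac12$, the sequence $z^n$ converges in $L^\rho$ to some $z$.

It follows that $f^n\to f:=\kappa(\cdot,x,z)$ in measure, and hence in $L^{\rho_0}$ for $1<\rho_0<\rho$. By the continuity of $P$ and $R$, the pair $(x,z)$ is generated by $(\xi,f)$. Fatou's lemma gives \eqref{eq:apriori}.

It remains to check \eqref{eq:terminal}. By H\"older's inequality and \eqref{eq:apriori},
\[
\frac1\delta\|Pf\|_{1,\delta}\le C\delta^{\alpha-1}\|f\|_{1,\delta}\le C\delta^\alpha+C\delta^{\alpha-\frac{2\alpha}r}\|z\|_{r,\delta}^{2\alpha}\le C\varpi(\delta)^{2\alpha}\longrightarrow0 .
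\]
Also $\E_t\xi\to\xi$ in $L^1(\Omega)$ as $t\to b$.
\end{proof}

\begin{theorem}\label{thm:exist}
Let $\kappa$ satisfy Assumption \ref{as:growth}. For every bounded $\xi$ there is a bounded solution, with $z\in L^r$ for all $r<2$. If the growth condition holds with $|z|^p$ in place of $|z|^{2\alpha}$ for some $0<p<2\alpha$, then $z\in L^2$.
\end{theorem}

\begin{proof}
For a nonnegative generator $\phi$, set
\[
\phi_n(t,x,z)=\inf_{x',z'}\big\{\phi(t,x',z')+n|x-x'|+n|z-z'|\big\}.
\]
The infimum can be taken over a countable dense set, so $\phi_n$ is progressively measurable. It is Lipschitz in $(x,z)$, and $0\le\phi_n\uparrow\phi$. The inequalities $\phi_N\le\phi_n\le\phi$ for $n\ge N$ show that $\phi_n(t,x_n,z_n)\to\phi(t,x,z)$ whenever $(x_n,z_n)\to(x,z)$.

The generators $\kappa_{n,m}=(\kappa^+)_n-(\kappa^-)_m$ are Lipschitz and satisfy $|\kappa_{n,m}|\le|\kappa|$. Their solutions obey \eqref{eq:apriori} with common constants. By Theorem \ref{thm:lipcomp}, they increase with $n$ and decrease with $m$. Apply Lemma \ref{lem:limit} first as $n\to\infty$ and then as $m\to\infty$.

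If the growth exponent is $p<2\alpha$, choose $r\in(p/\alpha,2)$. Then $\kappa(\cdot,x,z)\in L^\rho$ with $\rho=\min(r/p,2)>1/\alpha$, and Theorem \ref{thm:GN}(iii) gives $z\in L^2$.
\end{proof}

\subsection{Uniqueness}

Linearizing a generator of critical growth produces an unbounded coefficient $\theta$, to which Lemma \ref{lem:lin} does not apply. We prove a nonlinear upper bound instead. Its essential feature is that the constant does not depend on $\|x\|_\infty$.

\begin{theorem}\label{thm:max}
Let $(x,z)$ be generated by $(\xi,f)$, with $x$ and $\xi$ bounded. Suppose that
\[
f\le K+L|x|+\gamma|z|^{2\alpha}
\]
for constants $K\ge0$ and $L,\gamma>0$. Then $x\le C(\|\xi^+\|_\infty+K)$, where $C$ depends only on $\alpha$, $b$ and $L$.
\end{theorem}

\begin{proof}
\emph{Step 1.} We show that $x\le0$ when $\xi\le0$ and $f\le Lx^-+\gamma|z|^{2\alpha}$.

Choose $\rho\in(1,1/\alpha)$ with $f\in L^\rho$, and put $r=2\alpha\rho$. Since $Pf$ is bounded, \eqref{eq:GN} gives $z\in L^r$. Set
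\[
g_n(z')=\gamma\min(|z'|,n)^{2\alpha},\qquad\varphi_n=\gamma|z|^{2\alpha}1_{\{|z|>n\}},\qquad\chi(y)=\min(y^+,1).
\]
Then $f\le Lx^-+g_n(z)+\varphi_n$, and $\|\varphi_n\|_\rho\to0$.

We build a barrier in which the source $\varphi_n$ is switched off above a given level. Put $A=\|x\|_\infty+1$ and fix $n,N\ge1$. For $s\in[0,A]$, let $(\bar x^s,\bar z^s)$ be the solution with terminal value $0$ and Lipschitz generator
\[
G_s(t,x',z')=g_n(z')+\big(\varphi_n(t)\wedge N\big)\,\chi(s-x').
\]
The solution for $s=0$ is zero. For $s\le s'$ we have $G_s\le G_{s'}$, and $(\bar x^s+s'-s,\bar z^s)$ is a supersolution for $G_{s'}$. Theorem \ref{thm:lipcomp} gives
\[
0\le\bar x^{s'}-\bar x^s\le s'-s .
\]
Also $0\le G_s\le\gamma|z'|^{2\alpha}+\varphi_n$. Write $(\bar x,\bar z)$ for the solution with $s=A$. Lemma \ref{lem:chain}, with $J=\lceil A/\eta\rceil$, gives $\|\bar z\|_r\le3^J\|\varphi_n\|_\rho^{1/(2\alpha)}$. Therefore
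\begin{equation}\label{eq:barrier}
\|\bar x\|_1\le C\|G_A(\cdot,\bar x,\bar z)\|_\rho\le C'\|\varphi_n\|_\rho ,
\end{equation}
where $C'$ is independent of $n$ and $N$.

Next we compare $x$ with $\bar x$. We have $\chi(A-x)=1$, and $x^-\le(x-\bar x)^-$ because $\bar x\ge0$. Hence
\begin{align*}
f-G_A(\cdot,\bar x,\bar z)\le{}&L(x-\bar x)^-+(\varphi_n\wedge N)\big(\chi(A-x)-\chi(A-\bar x)\big)\\
&+g_n(z)-g_n(\bar z)+(\varphi_n-N)^+ .
\end{align*}
The first two terms on the right add up to $a(x-\bar x)$, with $-L-N\le a\le0$. The difference $g_n(z)-g_n(\bar z)$ equals $\ip{\theta}{z-\bar z}$, with $|\theta|\le2\alpha\gamma n^{2\alpha-1}$. Since the constant in Lemma \ref{lem:lin} does not depend on $a^-$, that lemma and \eqref{eq:barrier} give
\[
\|x^+\|_1\le C'\|\varphi_n\|_\rho+C_n\|(\varphi_n-N)^+\|_\rho ,
\]
with $C_n$ independent of $N$. Letting $N\to\infty$ and then $n\to\infty$ proves that $x\le0$.

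\emph{Step 2.} In the general case, choose $\beta$ with $L\beta^{-\alpha}=\frac12$, and put $X=\|e^{\beta\cdot}x^+\|_\infty<\infty$. The function
\[
y=\|\xi^+\|_\infty+P\big(K+LXe^{-\beta\cdot}\big)
\]
is deterministic and nonnegative. The pair $(x-y,z)$ satisfies the hypotheses of Step 1, so $x\le y$. Since $P(e^{-\beta\cdot})\le\beta^{-\alpha}e^{-\beta\cdot}$, we obtain
\[
X\le e^{\beta b}\big(\|\xi^+\|_\infty+Kb^\alpha/\Gamma(1+\alpha)\big)+\tfrac12X ,
\]
and the assertion follows.
\end{proof}

\begin{theorem}\label{thm:comp}
Let $\kappa$ satisfy Assumption \ref{as:growth} and $|\kappa(t,x,z)-\kappa(t,x',z)|\le L|x-x'|$. Suppose that $\kappa$ is convex in $z$ for all $(t,\omega,x)$, or concave in $z$ for all $(t,\omega,x)$. If $(x^1,z^1)$ is a bounded subsolution and $(x^2,z^2)$ is a bounded supersolution for $(\xi,\kappa)$, then $x^1\le x^2$. In particular, every bounded $\xi$ has exactly one bounded solution.
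\end{theorem}

\begin{proof}
Replacing $\kappa$ by $-\kappa(t,-x,-z)$ if necessary, we may assume convexity. Let $(\xi^i,f^i)$ generate $(x^i,z^i)$. For $0<\tau<1$, set
\[
(\hat x,\hat z,\hat\xi,\hat f)=\frac{(x^1,z^1,\xi^1,f^1)-\tau\,(x^2,z^2,\xi^2,f^2)}{1-\tau}.
\]
Then $(\hat x,\hat z)$ is generated by $(\hat\xi,\hat f)$, and $\hat\xi\le\xi^2$. Moreover,
\[
z^1=\tau z^2+(1-\tau)\hat z,\qquad x^1-x^2=(1-\tau)(\hat x-x^2).
\]
The Lipschitz condition and convexity give
\[
\kappa(\cdot,x^1,z^1)\le L|x^1-x^2|+\tau\kappa(\cdot,x^2,z^2)+(1-\tau)\kappa(\cdot,x^2,\hat z).
\]
It follows that
\[
\hat f\le L(1+2\|x^2\|_\infty)+L|\hat x|+L|\hat z|^{2\alpha}.
\]
By Theorem \ref{thm:max}, $x^1-\tau x^2\le C(1-\tau)$ with $C$ independent of $\tau$. Let $\tau\uparrow1$.

Two bounded solutions therefore have the same $x$. They have the same $z$ by Theorem \ref{thm:GN}(i) with $\lambda\to\infty$. Existence is Theorem \ref{thm:exist}.
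\end{proof}

\subsection{Optimality of the Growth Condition}

\begin{theorem}\label{thm:sharp}
Let $g:E\to\R$ be continuous and convex, and let $\kappa(t,x,z)=g(z)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\sup_{z\in E}g(z)/(1+|z|^{2\alpha})<\infty$.
\item[(ii)] Every bounded terminal value has exactly one bounded solution.
\item[(iii)] Every terminal value with values in $\{0,1\}$ has a solution, bounded or not.
\end{enumerate}
\end{theorem}

\begin{proof}
A continuous convex function has a continuous affine minorant. So (i) implies Assumption \ref{as:growth}, and (ii) follows from Theorem \ref{thm:comp}. Clearly (ii) implies (iii). We assume that (i) fails and construct a counterexample to (iii).

Choose $z_n$ with $g(z_n)>0$ and $g(z_n)/(1+|z_n|^{2\alpha})\to\infty$. Let $\theta_n$ be a subgradient of $g$ at $z_n$, and put $c_n=\ip{\theta_n}{z_n}\ge g(z_n)-g(0)$. Then
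\begin{equation}\label{eq:minorant}
g(z)\ge\ip{\theta_n}{z}-c_n\quad\text{for all }z\in E .
\end{equation}
Also $c_n\to\infty$ and $|\theta_n|\,c_n^{1/(2\alpha)-1}\ge c_n^{1/(2\alpha)}/|z_n|\to\infty$. Passing to a subsequence, we may assume that $c_n>b^{-\alpha}$ and $|\theta_n|\,c_n^{1/(2\alpha)-1}\ge n^3$ for all $n\ge1$. The numbers $\delta_n=(nc_n)^{-1/\alpha}$ are then smaller than $b$, tend to zero, and satisfy
\begin{equation}\label{eq:scales}
c_n\delta_n^\alpha=\frac1n,\qquad|\theta_n|\,\delta_n^{\alpha-1/2}\ge n^2 .
\end{equation}
Put $\nu_n=\theta_n/|\theta_n|$, and define
\[
Y_n=\delta_n^{-1/2}\int_{b-\delta_n}^b\ip{\nu_n}{dB_s},\qquad\xi=1_{\{Y_n\ge n\text{ for some }n\ge1\}} .
\]
Each $Y_n$ is a standard Gaussian variable, so $\E\xi\le\frac12\sum_{n\ge1}e^{-n^2/2}<\frac12$.

Suppose that $(x,z)$ is a solution for this $\xi$. Fix $n$, and set
\[
\mu=\frac{1}{n\delta_n^{1/2}},\qquad Q_t=\E_t\,e^{1-Y_n/n},\qquad y(t)=\mathcal E_\alpha\big(-\mu|\theta_n|(b-t)^\alpha\big).
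\]
Then $1-Q_b\le\xi$, $\E Q_t\le e^2$, and $y=1-\mu|\theta_n|Py$. On $[b-\delta_n,b]$ we have $dQ=-\mu Q\ip{\nu_n}{dB}$.

Let $(\underline x,\underline z)$ be generated by $(1-Q_b,\underline f)$, where $\underline f=\mu|\theta_n|yQ-c_n$. On $[b-\delta_n,b]$, the martingale property and \eqref{eq:Rformula} give $P(yQ)=(Py)Q$ and $R(yQ)=-\mu(Py)Q\nu_n$. Hence, on this interval,
\[
\underline x=1-yQ-c_nP1,\qquad\underline z=\mu yQ\nu_n,\qquad\underline f=\ip{\theta_n}{\underline z}-c_n .
\]
By \eqref{eq:minorant}, $\underline f-g(z)\le\ip{\theta_n}{\underline z-z}$ there. Lemma \ref{lem:lin} shows that $x\ge\underline x$ on $[b-\delta_n,b]$.

By \eqref{eq:scales} we have $\mu|\theta_n|\delta_n^\alpha\ge n$, and therefore
\[
\frac1{\delta_n}\,\E\int_{b-\delta_n}^bx_t\,dt\ge1-e^2\int_0^1\mathcal E_\alpha(-ns^\alpha)\,ds-\frac1{n\,\Gamma(1+\alpha)} .
\]
The right-hand side tends to $1$. By \eqref{eq:terminal}, the left-hand side tends to $\E\xi<\frac12$. This contradiction shows that no solution exists.
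\end{proof}

\section{Stochastic maximum principle}

We now let the generator depend on a control with values in a separable metric space $U$. Let $\kappa(t,x,z,v)$ be progressively measurable in $(t,\omega)$ and continuous in $(x,z,v)$. The set $\mathcal U_{ad}$ consists of the progressively measurable $U$-valued processes $u$ for which $\kappa(t,x,z,u_t)$ is a Lipschitz generator and $\kappa(t,0,0,u_t)$ is bounded. The constants may depend on $u$. Write $(x^u,z^u)$ for the corresponding solution, and consider the cost
\[
\mathcal J(u)=h(x^u_0)+\E\int_0^bl(t,x^u_t)\,dt .
\]

\begin{assumption}\label{as:control}
The terminal value $\xi$ is bounded, and constant controls are admissible. The function $h:\R\to\R$ is nondecreasing. The function $l:[0,b]\times\R\to\R$ is measurable, strictly increasing in $x$, and integrable in $t$ for each $x$.
\end{assumption}

The states are bounded by Lemma \ref{lem:apriori}, so $\mathcal J$ is finite. The weight $(b-t)^{\alpha-1}$ used in \cite{AM} may be included in $l$. Define the Hamiltonian
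\[
\mathcal H(t,x,z)=\inf_{v\in U}\kappa(t,x,z,v).
\]
By continuity, the infimum may be taken over a dense sequence $(v_i)$ in $U$.

\begin{theorem}\label{thm:smp}
Let Assumption \ref{as:control} hold. A control $u^0\in\mathcal U_{ad}$, with state $(x^0,z^0)$, minimizes $\mathcal J$ if and only if
\begin{equation}\label{eq:smp}
\kappa(t,x^0_t,z^0_t,u^0_t)=\mathcal H(t,x^0_t,z^0_t)\qquad\mathfrak m\text{-a.e.}
\end{equation}
\end{theorem}

\begin{proof}
If \eqref{eq:smp} holds, then $(x^0,z^0)$ is a subsolution for every admissible $u$. Theorem \ref{thm:lipcomp} gives $x^0\le x^u$. The inequality extends to $t=0$, because the initial values are deterministic and the expectations are continuous in time. Thus $\mathcal J(u^0)\le\mathcal J(u)$.

Conversely, suppose that $u^0$ is optimal and \eqref{eq:smp} fails. For some $i$, the set
\[
D=\{\kappa(\cdot,x^0,z^0,v_i)<\kappa(\cdot,x^0,z^0,u^0)\}
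\]
has positive measure. Let $u$ equal $v_i$ on $D$ and $u^0$ elsewhere. This control is admissible, and $(x^0,z^0)$ is a supersolution for it. So $x^u\le x^0$.

Optimality and the strict monotonicity of $l$ force $x^u=x^0$. Then $z^u=z^0$ by Theorem \ref{thm:GN}(i). Hence the process $\kappa(\cdot,x^0,z^0,u^0)-\kappa(\cdot,x^0,z^0,u)$ is annihilated by $P$. This is impossible, since it is nonnegative and is positive on $D$.
\end{proof}

\begin{theorem}\label{thm:bellman}
Let Assumption \ref{as:control} hold, and let $\mathcal H$ be continuous in $(x,z)$ and satisfy Assumption \ref{as:growth}. Then the value process $\operatorname*{ess\,inf}_{u\in\mathcal U_{ad}}x^u$ is the state of the largest bounded solution for $(\xi,\mathcal H)$. If $\mathcal H$ is uniformly Lipschitz in $x$ and concave in $z$, this is the only bounded solution.
\end{theorem}

\begin{proof}
The generators $\mathcal H_n=\min_{i\le n}\kappa(\cdot,v_i)$ are Lipschitz and decrease to $\mathcal H$. They satisfy Assumption \ref{as:growth} with a common constant, because $\mathcal H\le\mathcal H_n\le\mathcal H_1$. By Theorem \ref{thm:lipcomp} and Lemmas \ref{lem:apriori} and \ref{lem:limit}, the states $x^n$ of their solutions decrease to the state $x$ of a bounded solution for $(\xi,\mathcal H)$.

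Let $u^n_t$ be the first of $v_1,\dots,v_n$ that attains $\mathcal H_n(t,x^n_t,z^n_t)$. Then $u^n$ is admissible and $x^n=x^{u^n}$. So $x$ is at least the value process.

On the other hand, every bounded solution for $(\xi,\mathcal H)$ is a subsolution for every admissible control. It therefore lies below the value process. The last assertion is Theorem \ref{thm:comp}.
\end{proof}

\begin{example}
Take $U=E$ and $\kappa=\ip{v}{z}+|v|^q/q$ with $q>1$. Then $\mathcal H=-|z|^p/p$, where $1/p+1/q=1$. After a change of sign, Theorem \ref{thm:sharp} shows that the equation for the value process is solvable for all bounded terminal values exactly when
\[
q\ge\frac{2\alpha}{2\alpha-1}.
\]
This threshold exceeds $2$. The quadratic penalty, which is the critical one for BSDEs, is thus too weak at every order $\alpha\in(\frac12,1)$.
\end{example}

\section*{Conclusion}

For scalar fractional backward equations of order $\alpha\in(\frac12,1)$, in the formulation of Definition \ref{def:sol}, we have obtained the following.

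$\bullet$ Comparison holds for Lipschitz generators. For costs that increase with the state, it yields a necessary and sufficient maximum principle, with no convexity of the control set and no differentiability of the coefficients.

$\bullet$ The critical growth in the volatility is $|z|^{2\alpha}$. Up to and including this growth, bounded terminal values have bounded solutions. These are unique when the generator is Lipschitz in $x$ and convex or concave in $z$.

$\bullet$ Every continuous convex generator $g(z)$ of faster growth has a bounded terminal value with no solution.

We have not decided whether $z\in L^2$ at the critical growth, or whether uniqueness holds there for locally Lipschitz generators without convexity. Unbounded terminal values and vector-valued states are also outside the scope of the growth results.

\end{document}
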